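\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian-Rate Mean Estimation with Unknown Covariance:\\ A Characterization for Unconditional and Unitarily Invariant Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask in which norms the mean of heavy-tailed data can be estimated as accurately as the mean of Gaussian data, when nothing is known about the covariance. We answer this for all unconditional norms on vectors and all unitarily invariant norms on matrices: the Gaussian rate is attainable with dimension-free constants if and only if the norm has finite cotype. Our estimator needs only second moments, has sub-Gaussian deviations and tolerates adversarial outliers. For $\ell_p$ and Schatten-$p$ norms its leading constant is of order $\sqrt p$, which is optimal. In expectation, a single semidefinite program attains the rate in many norms at once. The invariance assumption cannot be dropped: for every $q>2$, the rate fails for some uniformly convex norms of cotype $q$.
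\end{abstract}

\section{Introduction}
Many learning procedures rest on estimating the expectations of a whole class of functions from one sample. This is the same as estimating a mean in the norm that the class induces. Let $X$ be a random vector with mean $\mu$ and finite covariance. Let $G$ be the centered Gaussian vector with that covariance, and let $\sigma^2$ be the largest variance of $f(X)$ over functionals $f$ of norm one. For $n$ Gaussian observations, the sample mean satisfies
\begin{equation}\label{eq:goal}
\|\widehat\mu-\mu\|\le C\,\frac{\E\|G\|+\sigma\sqrt{\log(2/\delta)}}{\sqrt n}
\end{equation}
with probability at least $1-\delta$. We call \eqref{eq:goal} the \emph{Gaussian rate}.

Lugosi and Mendelson \cite{LMa} attained this rate in the Euclidean norm for every distribution with finite covariance. Their bound for general norms \cite{LMb} contains a further term, the Rademacher average $\E\|n^{-1}\sum_i\xi_i(X_i-\mu)\|$. This term is harmless for norms of cotype 2. Already in $\ell_4$, however, it can exceed \eqref{eq:goal} by a power of the dimension. Bartl and Mendelson \cite{BMa,BMb} showed that Rademacher averages can be avoided if the learner is told the $L_2$ distances between functionals up to a constant factor. These results leave the following question open.
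\begin{quote}
\emph{For which norms is the Gaussian rate attainable with second moments only and no information on the covariance?}
\end{quote}
We settle it for norms that depend only on the absolute values of the coordinates or on the singular values.

\subsection{Contributions}
We prove three kinds of results.
\begin{itemize}
\item We construct an estimator that attains \eqref{eq:goal} in every unconditional or unitarily invariant norm of finite cotype. An $\varepsilon$-fraction of adversarial outliers adds $O(\sigma\sqrt\varepsilon)$ to its error (Theorem~\ref{thm:main}).
\item We show that finite cotype is necessary, which gives a characterization (Corollary~\ref{cor:char}). We find the optimal constant, of order $\sqrt p$, for $\ell_p$ and Schatten-$p$ norms. We also show that for general norms no cotype $q>2$ is sufficient (Theorem~\ref{thm:lower}).
\item We give one semidefinite program, with no scale parameter, whose expected error is $O(\E\|G\|/\sqrt n)$ simultaneously in all such norms with given concavity bounds (Theorem~\ref{thm:sdp}).
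\end{itemize}

\subsection{Related Works}
\paragraph{General Norms and Function Classes} Estimators built from block means go back to the median-of-means \cite{NY}. The uniform bounds of \cite{LMb,Minb,OR} all involve a Rademacher average or the expected supremum of an empirical process. Depersin and Lecu\'e \cite{DL} identified the Gaussian width as the right complexity term for Gaussian data in any norm. The closest results to ours are those of \cite{BMa,BMb}, where a distance oracle is used to build a generic chaining. We need no oracle, and use the symmetries of the norm instead. That a complexity bound may fail to imply learnability when the distribution is unknown was shown, for metric entropy in classification, in \cite{DKRZ}.

\paragraph{Estimators for Matrices and $\ell_p$ Norms} Minsker \cite{Mina} and Catoni and Giulini \cite{CG} estimated matrix means by truncation. As noted in \cite{LMb}, those bounds fall short of the sub-Gaussian benchmark. Aden-Ali et al.\ \cite{ACHLZ} recently found a phase transition for heavy-tailed estimation in $\ell_p$, where the benchmark is the Gaussian width for the identity covariance. Our benchmark is the width for the actual, unknown covariance.

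\paragraph{Techniques} Our data-driven threshold is a matrix version of Huber's simultaneous estimate of scale \cite{Hub}. Selecting a large well-behaved subset of the data follows the resilience approach of \cite{SCV}. The factorization in Lemma~\ref{lem:factor} comes from the theory of noncommutative Khintchine inequalities \cite{LPP,Cad}, and its proof uses truncation as in \cite{HM}. In one lower bound, low-degree polynomials replace the Boolean cube, as in the short code \cite{BGHMRS}. The main new steps are Lemma~\ref{lem:compare} and Proposition~\ref{prop:det}.

\medskip
Section~\ref{sec:method} describes the estimator and Section~\ref{sec:main} states the results. Section~\ref{sec:impl} gives the semidefinite program and some examples, and Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:proofs}.

\subsection{Preliminaries and Notations}
The letters $c,C$ denote positive absolute constants, and $\xi_1,\xi_2,\dots$ are independent uniform signs. Let $\MM$ be the algebra of real block-diagonal matrices with square diagonal blocks of sizes $d_1,\dots,d_B$, and let $D=\sum_b d_b$. We call these diagonal blocks \emph{components}, and keep the word ``block'' for groups of observations.

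For $x\in\MM$, the vector $s(x)\in\R^D$ lists the singular values of each component in nonincreasing order. A \emph{gauge} is a norm $\varphi$ on $\R^D$ that is invariant under sign changes and under permutations within components. It defines the \emph{invariant norm} $\|x\|:=\varphi(s(x))$. When all $d_b=1$, these are the unconditional norms on $\R^D$. When $B=1$, they are the unitarily invariant norms.

We write $\|\cdot\|_{S_p}$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Schatten, Frobenius and operator norms. Within one component, $\|x\|_{(\nu)}$ is the sum of the $\nu$ largest singular values. Projections are orthogonal, $|x|:=(x^\top x)^{1/2}$ and $\ip xy:=\tr(x^\top y)$. Functionals are written $f(x)=\tr(fx)$ with $f\in\MM$, and $\BB$ is the dual unit ball. We use three standard facts; see \cite{Bha}.
\begin{enumerate}
\item[(F1)] If $y\in\R_+^D$ and $\|x\|_{(\nu)}\le\sum_{i\le\nu}y_i$ for all $\nu$ in every component, then $\|x\|\le\varphi(y)$.
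\item[(F2)] If $\sum_ja_ja_j^\top,\sum_ja_j^\top a_j\preceq aI$ and $\sum_jb_jb_j^\top,\sum_jb_j^\top b_j\preceq bI$, then $\|\sum_ja_jxb_j\|\le\sqrt{ab}\,\|x\|$ in every invariant norm. Sums may be replaced by expectations.
\item[(F3)] If $f\in\BB$, then $|f|,|f^\top|\in\BB$ and $\|fx\|_{S_1},\|xf\|_{S_1}\le\|x\|$.
\end{enumerate}
For (F2), the Cauchy--Schwarz inequality gives the bound in $\|\cdot\|_\op$, and duality gives it in $S_1$. The general case follows from (F1) and $\|x\|_{(\nu)}=\min_y\{\|y\|_{S_1}+\nu\|x-y\|_\op\}$.

A Banach space has \emph{cotype} $q$ if $(\sum_i\|x_i\|^q)^{1/q}\le C_q(\E\|\sum_i\xi_ix_i\|^q)^{1/q}$ for some constant $C_q$ and all finite sequences $(x_i)$. It has \emph{finite cotype} if this holds for some $q<\infty$.

\section{Trimmed Block Method}\label{sec:method}
\subsection{Data and Norm Assumptions}
\textbf{A.1} \textit{The clean observations are $n$ independent copies of $X\in\MM$, with mean $\mu$ and finite second moments. An adversary inspects them and replaces at most $n_o=\varepsilon n$ of them.}

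\medskip\noindent
\textbf{A.2} \textit{The gauge is $q$-concave with constant $M$, for some $q\ge2$. That is, every random vector $y\in\R^D$ satisfies}
\[
(\E\varphi(y)^q)^{1/q}\le M\varphi\bigl(\|y_1\|_{L_q},\dots,\|y_D\|_{L_q}\bigr).
\]

\noindent
\textbf{A.3} \textit{Fix $\delta\in(0,1)$, and put $k:=\lceil q\rceil$ and $r:=42000k$. The number of blocks $K:=\max\{12r,\,8n_o,\,\lceil64\log(2/\delta)\rceil\}$ is at most $n$.}

\begin{remark}\label{rem:concave}
The $\ell_p$ and $S_p$ norms satisfy A.2 with $q=\max\{p,2\}$ and $M=1$. Every gauge satisfies A.2 with $q=\max\{2,\log D\}$ and $M=\mathrm e$, because $\max_i|y_i|/\|y_i\|_{L_q}$ has $L_q$ norm at most $D^{1/q}$.
\end{remark}

With $Z:=X-\mu$, the complexity parameter in our bounds is
\begin{equation}\label{eq:omega}
\omega:=\min\Bigl\{\E\|G\|,\ \|(\E ZZ^\top)^{1/2}\|+\|(\E Z^\top Z)^{1/2}\|\Bigr\}.
\end{equation}

We may assume that the observations are symmetric matrices. Otherwise, replace each component $x$ by $\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$. On the doubled space, let $\widetilde\varphi(y)$ be the largest value of $\varphi$ obtained by keeping $d_b$ of the $2d_b$ coordinates of each component. If $y',y''$ are the two halves of $y$, then $\varphi(y')\vee\varphi(y'')\le\widetilde\varphi(y)\le\varphi(y')+\varphi(y'')$. Hence $M$, $\E\|G\|$ and $\sigma$ at most double, and the new $\|(\E Z^2)^{1/2}\|$ is at most the second expression in \eqref{eq:omega}. Returning the upper right corner of an estimate does not increase its error. From now on, the data are symmetric.

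\subsection{A Robust Estimator Based on Matrix Thresholds}
Let $(z_j)_{j\in J}$ be symmetric elements of $\MM$. A \emph{trimming} of this family is a decomposition
\[
z_j=Y_j+R_j,\qquad Y_j=Tu_j+u_jT,\qquad R_j=P_jR_jP_j,
\]
where $T,u_j\in\MM$ are symmetric, $P_j\in\MM$ are projections, and
\begin{equation}\label{eq:trim}
\|u_j\|_\op\le1,\qquad\sum_ju_j^2\preceq rI,\qquad\sum_jP_j\preceq rI.
\end{equation}
The matrix $T$ acts as a threshold. The remainders $R_j$ can be arbitrarily large, but their supports overlap at most $r$ times in any direction. The \emph{cost} of the trimming is
\[
r\|T\|+\sup_{f\in\BB}\sum_{j\in J}|f(Y_j)|.
\]
Restricting a trimming to a subset of $J$ gives a trimming of no greater cost.

Split the data into $K$ blocks of size $m=\lfloor n/K\rfloor$, discard the rest, and let $\bar X_1,\dots,\bar X_K$ be the block means. For symmetric $\theta$, let $K\rho(\theta)$ be the least cost of a trimming of $(\bar X_j-\theta)_{j\in J}$ over all $J$ with $|J|\ge3K/4$. Our estimator is
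\begin{equation}\label{eq:est}
\widehat\mu\in\arg\min_\theta\rho(\theta).
\end{equation}
The minimum is attained, since $\rho$ is lower semicontinuous by compactness and coercive by \eqref{eq:ident} below. All optimizers are chosen measurably.

One trimming is always available. Maximize $\sum_j\tr(u_jz_j)$ under the first two constraints in \eqref{eq:trim}. The point $u=0$ is strictly feasible, so the second constraint has a Lagrange multiplier $T\succeq0$ with $T(rI-\sum_ju_j^2)=0$. First-order optimality says that $R_j:=z_j-Tu_j-u_jT$ satisfies $\tr(u_jR_j)=\|R_j\|_{S_1}$. Therefore $u_j$ acts as the sign of $R_j$ on the range of $R_j$. Let $P_j$ be the projection onto that range. Then $P_j\preceq u_j^2$, and we obtain a trimming with
\begin{equation}\label{eq:huber}
T\succeq0,\qquad\Bigl(\sum_ju_j^2\Bigr)T=rT,\qquad u_jR_j=|R_j|.
\end{equation}
We call any trimming that satisfies \eqref{eq:huber} a \emph{Huber trimming}.

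\section{Main Results}\label{sec:main}
\begin{theorem}[Gaussian Rate]\label{thm:main}
Under A.1--A.3, with probability at least $1-\delta$ the estimator \eqref{eq:est} satisfies
\[
\|\widehat\mu-\mu\|\le CM^2\sqrt q\,\frac{\omega}{\sqrt n}+C\sigma\sqrt{\frac{\log(2/\delta)}n}+C\sigma\sqrt\varepsilon .
\]
\end{theorem}

\begin{remark}
Since $\omega\le\E\|G\|$, the first two terms give \eqref{eq:goal}. The last term is the usual cost of contamination under a variance assumption. The estimator uses only the norm, $q$, $\delta$ and $n_o$. Assumption A.3 holds when $n\ge C(q+\log(2/\delta))$ and $\varepsilon\le1/8$.
\end{remark}

The lower bounds use no outliers. For a finite-dimensional normed space $E$, let $\kappa_n(E)$ be the infimum of all $\kappa$ for which some estimator satisfies
\[
\PP\bigl\{\|\widehat\mu-\mu\|\le\kappa\,\E\|G\|/\sqrt n\bigr\}\ge3/4
\]
for every distribution with finite second moments.

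\begin{theorem}[Lower Bounds]\label{thm:lower}
\begin{enumerate}
\item[(a)] If $3\le p<\infty$, $n\ge p$ and $d\ge d_0(p)$, then $\kappa_n(\ell_p^d)\ge c\sqrt p$. If $d\ge C$ and $n\ge\log d$, then $\kappa_n(\ell_\infty^d)\ge c\sqrt{\log d/\log\log d}$. The same bounds hold for every space that contains a $2$-isomorphic copy of $\ell_p^d$ or $\ell_\infty^d$, respectively.
\item[(b)] For every $q>2$ and every integer $h\ge1$, there is a finite-dimensional space $E$ with $\kappa_n(E)\ge c\sqrt h$ for all $n\ge h$, whose norm satisfies Clarkson's inequality
\[
\|x\|^q+\|y\|^q\le\tfrac12\bigl(\|x+y\|^q+\|x-y\|^q\bigr).
\]
In particular, $E$ is uniformly convex and has cotype $q$ with constant one.
\end{enumerate}
\end{theorem}

Thus $\kappa_n$ has order exactly $\sqrt p$ for $\ell_p$ and $S_p$ when $p\ge3$, $n\ge Cp$ and the dimension is large.

\begin{corollary}[Characterization]\label{cor:char}
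Let $E$ be a Banach space with a $1$-unconditional basis, or the completion of the finite matrices in a unitarily invariant norm. Let $E_d$ be the span of the first $d$ basis vectors, or the $d\times d$ corner, respectively. The following are equivalent.
\begin{enumerate}
\item[(i)] For some constant $C_E$, the rate \eqref{eq:goal} is attainable in every $E_d$ with constant $C_E$, for all distributions with finite second moments, whenever $n\ge C_E\log(2/\delta)$.
\item[(ii)] $\sup_d\liminf_{n\to\infty}\kappa_n(E_d)<\infty$.
\item[(iii)] $E$ has finite cotype.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:main} has four ingredients. The first shows that two trimmings of the same data are consistent, even when their thresholds do not commute.

\begin{lemma}[Comparison of Trimmings]\label{lem:compare}
Let $z_j=Y_j+R_j$ and $z_j-\Delta=Y_j'+R_j'$, $j\in J$, be trimmings with thresholds $T$ and $T'$. For all $\epsilon_j\in[-1,1]$,
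\[
\Bigl\|\sum_{j\in J}\epsilon_j(\Delta-Y_j+Y_j')\Bigr\|\le3r\|\Delta\|+6r\|T\|+6r\|T'\|.
\]
\end{lemma}

The second is a deterministic bound on the Huber threshold. Let $g(x):=x/(1+x)$, which is operator monotone on $[0,\infty)$. Within one component, for a subspace $H$ with projection $F_H$ and for $\tau,t>0$, define
\[
S(H,\tau):=\sum_jg\bigl((F_Hz_jF_H)^2/\tau^2\bigr),\qquad
\Lambda_t(\tau):=\inf_H\Bigl\{\codim H+\frac1r\tr\bigl(S(H,\tau)-tI\bigr)_+\Bigr\}.
\]
Informally, $\Lambda_t(\tau)$ counts the directions in which more than $t$ of the $z_j$ exceed the level $\tau$. It is nonincreasing in $\tau$ and vanishes for large $\tau$.

\begin{proposition}[Size of the Threshold]\label{prop:det}
Let $t\le r/1000$. In each component, the threshold of any Huber trimming satisfies
\[
\|T\|_{(\nu)}\le C\int_0^\infty\min\{\nu,\Lambda_t(\tau)\}\,d\tau\qquad\text{for all }\nu.
\]
\end{proposition}

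The third bounds the cost of trimming random data. Put $t_0:=14k$, so that $3t_0=r/1000$.

\begin{proposition}[Expected Cost]\label{prop:cost}
Assume A.2. Let $Z_j=\alpha U_j+U_j\alpha$, where $\alpha\succeq0$ is fixed and the $U_j$ are i.i.d.\ symmetric matrices with $\E U_j=0$ and $\E U_j^2\preceq I/(2K)$. Here $K\ge1$ is arbitrary.
\begin{enumerate}
\item[(a)] For a family of at most $2K$ of the $Z_j$, there is a random $\lambda\in\R_+^D$ with $\E\varphi(\lambda)\le24M\|\alpha\|/\sqrt k$ such that, in each component,
\[
\int_0^\infty\min\{\nu,\Lambda_{t_0}(\tau)\}\,d\tau\le2\sum_{i\le\nu}\lambda_i\qquad\text{for all }\nu.
\]
Consequently, its Huber threshold satisfies $\|T\|\le C\varphi(\lambda)$.
\item[(b)] Let $\psi(x)=x$ or $\psi(x)=|x|$. A Huber trimming of $Z_1,\dots,Z_K$ satisfies
\[
\E\sup_{f\in\BB}\sum_{j\le K}\psi(f(Y_j))\le CM^2\sqrt k\,\|\alpha\|+K\sup_{f\in\BB}\E\psi(f(Z_1)).
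\]
\end{enumerate}
\end{proposition}

The last shows that every distribution has the form required above.

\begin{lemma}[Factorization]\label{lem:factor}
There are a fixed $\alpha_0\succeq0$ in $\MM$ and a random symmetric $U\in\MM$ with $X-\mu=\alpha_0U+U\alpha_0$, $\E U=0$ and $\E U^2\preceq I$, such that
\[
\sigma/2\le\|\alpha_0\|\le\min\bigl\{11\,\E\|G\|,\ \|(\E(X-\mu)^2)^{1/2}\|\bigr\}.
\]
\end{lemma}

\section{Implementation and Examples}\label{sec:impl}
\subsection{Implementation}
The estimator \eqref{eq:est} searches over subsets of blocks, and we do not claim that it can be computed efficiently. For clean data and a guarantee in expectation, a convex program suffices.

\medskip\noindent\textbf{Algorithm 1.} Given symmetric $X_1,\dots,X_n$ and $q\ge2$, set $r=42000\lceil q\rceil$ and solve
\[
\max\ \sum_{j\le n}\tr(u_jX_j)\quad\text{subject to}\quad-I\preceq u_j\preceq I,\quad\sum_ju_j^2\preceq rI,\quad\sum_ju_j=0.
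\]
Let $(T',\widetilde\mu)$ be optimal multipliers for the Lagrangian $\sum_j\tr(u_j(X_j-\widetilde\mu))+\tr(T'(rI-\sum_ju_j^2))$. Return $\widetilde\mu$.

\medskip
By a Schur complement, this is a semidefinite program of size polynomial in $n$ and $D$. It does not involve the norm.

\begin{theorem}[Semidefinite Estimator]\label{thm:sdp}
Suppose that A.1 holds with $n_o=0$ and that $n\ge Cq$. For every invariant norm satisfying A.2 with this $q$,
\[
\E\|\widetilde\mu-\mu\|\le CM^2\sqrt q\,\omega/\sqrt n.
\]
\end{theorem}

\subsection{Examples}
\paragraph{Comparison with the Rademacher Bound} Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, with $p>2$ and $Cp\le n\le d$. A constant fraction of the observations typically fall on coordinates that are hit only once. Hence the Rademacher term of \cite{LMb} is at least $cn^{1/p-1}$ in $\ell_p$. At constant confidence, Theorem~\ref{thm:main} gives $C\sqrt p\,d^{1/p-1/2}/\sqrt n$. For fixed $p$, this is smaller by a factor of order $(d/n)^{1/2-1/p}$.

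\paragraph{Operator Norm} For symmetric $d\times d$ matrices, $d\ge2$, Remark~\ref{rem:concave} and Theorem~\ref{thm:main} give
\[
\|\widehat\mu-\mu\|_\op\le C\sqrt{\frac{\|\E Z^2\|_\op\log d}n}+C\sigma\sqrt{\frac{\log(2/\delta)}n+\varepsilon}.
\]
In \cite{Mina}, the confidence term carries $\|\E Z^2\|_\op^{1/2}$ in place of $\sigma$. For independent entries of equal variance, that is larger by a factor of order $\sqrt d$.

\paragraph{Integral Probability Metrics} Let $X$ be a vector of features of an observation, such as finitely many wavelet coefficients. Consider test functions whose coefficients range over an unconditional ball, such as a Besov ball. The uniform error over these functions is an unconditional norm of $\widehat\mu-\mu$. Theorem~\ref{thm:main} bounds it by the supremum of the limiting Gaussian process under the unknown law.

\section{Conclusion}\label{sec:concl}
Among unconditional and unitarily invariant norms, finite cotype decides whether the Gaussian rate is attainable without knowledge of the covariance. We do not characterize arbitrary norms, and Theorem~\ref{thm:lower}(b) shows that cotype alone cannot do so. Two further questions remain. For the operator norm, our bounds on $\kappa_n$ differ by a factor $\sqrt{\log\log d}$. We also do not know whether the deviation term of Theorem~\ref{thm:main} can be attained in polynomial time.

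\section{Proofs}\label{sec:proofs}
Four auxiliary results, Lemmas~\ref{lem:schur}--\ref{lem:hardy}, are proved at the end of this section.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main} }
Take optimal trimmings for two candidates $\theta,\theta'$, and put $\Delta=\theta'-\theta$. Their index sets share at least $K/2$ blocks. Lemma~\ref{lem:compare} on these blocks, with all $\epsilon_j=1$, gives
\[
\tfrac K2\|\Delta\|\le3r\|\Delta\|+6K\rho(\theta)+6K\rho(\theta').
\]
Since $K\ge12r$,
\begin{equation}\label{eq:ident}
\|\theta-\theta'\|\le24\bigl(\rho(\theta)+\rho(\theta')\bigr).
\end{equation}
In particular, $\|\widehat\mu-\mu\|\le48\rho(\mu)$.

Let $Z_1,\dots,Z_K$ be the centered block means of the clean sample. By Lemma~\ref{lem:factor}, they satisfy the assumptions of Proposition~\ref{prop:cost} with $\alpha=\sqrt{2K/m}\,\alpha_0$. Also, $\E|f(Z_1)|\le\sigma/\sqrt m$ for $f\in\BB$. Their expected least cost is therefore at most $K\rho_0$, where
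\[
\rho_0:=CM^2\sqrt k\,\|\alpha_0\|/\sqrt{Km}+\sigma/\sqrt m.
\]
The set $\Omega$ of $K$-tuples that have a trimming of cost at most $2K\rho_0$ has probability at least $1/2$.

Let $d_\Omega$ be the Hamming distance from $(Z_1,\dots,Z_K)$ to $\Omega$. Applying McDiarmid's inequality to both tails of $d_\Omega$ gives $\PP(\Omega)\PP\{d_\Omega\ge s\}\le\mathrm e^{-s^2/K}$. Hence $d_\Omega<K/8$ with probability at least $1-2\mathrm e^{-K/64}\ge1-\delta$. The adversary alters at most $n_o\le K/8$ blocks. So, on this event, the $\bar X_j-\mu$ agree with a tuple in $\Omega$ on at least $3K/4$ blocks, and $\rho(\mu)\le2\rho_0$.

The result follows from $m\ge n/(2K)$, the definition of $K$, and $\sigma\le2\|\alpha_0\|\le C\omega$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:compare} }
Put $D_j:=\Delta-Y_j+Y_j'=R_j-R_j'$. Since $R_j(I-P_j)=0$ and $(I-P_j')R_j'=0$, we have $(I-P_j')D_j(I-P_j)=0$. That is,
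\[
D_j=P_j'D_j+D_jP_j-P_j'D_jP_j.
\]
On the right, substitute $D_j=\Delta-Tu_j-u_jT+T'u_j'+u_j'T'$. This yields fifteen terms of the form $a_jxb_j$: three with $x=\Delta$, six with $x=T$ and six with $x=T'$.

Call a sequence of contractions $(a_j)$ \emph{thin} if $\sum_ja_ja_j^\top,\sum_ja_j^\top a_j\preceq rI$. The sequences $P_j,P_j',u_j,u_j'$ are thin, and so are termwise products of thin sequences. If both $(a_j)$ and $(b_j)$ are thin, (F2) gives $\|\sum_j\epsilon_ja_jxb_j\|\le r\|x\|$.

In each remaining term, one factor is $I$. The other is $P_j$, $P_j'$ or a product of two thin sequences, so its $\epsilon$-weighted sum has operator norm at most $r$. The same bound follows, and adding the fifteen terms completes the proof. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:det} }
Let $N(\tau)$ be the number of eigenvalues of $T$ above $\tau$. Put $a=10^6$ and $\eta=a^{-1/2}$. We will prove that
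\begin{equation}\label{eq:rec}
N(\tau)\le N(2\tau)+0.1N(\tau)+0.1aN(a\tau)+C\Lambda_t(\tau).
\end{equation}
Fix $\tau$ and a subspace $H$ of codimension $h$, and write $S=S(H,\tau)$. Let $H_1\supset H_2\supset H_3$ be the intersections of $H$ with the spectral subspaces of $T$ for $[0,a\tau]$, $[0,2\tau]$ and $(\tau,2\tau]$. Let $\Pi$ be the projection onto $H_1^\perp$, and $e$ the projection onto $H_3$. Then
\begin{equation}\label{eq:dims}
\tr\Pi\le h+N(a\tau),\qquad\ell:=\tr e\ge N(\tau)-N(2\tau)-h.
\end{equation}
We evaluate $z_j$ between a right test matrix close to $e$ and a left test matrix close to $u_je$.

\emph{Step 1: the right test matrices.} Let $B_j$ be the spectral projection of $\Pi P_j\Pi$ for eigenvalues above $\eta$. Then
\[
\sum_j\tr B_j\le\eta^{-1}\sum_j\tr(\Pi P_j)\le r\sqrt a\tr\Pi.
\]
Put $L_j=\{w\in H_2:B_ju_jw=0\}$. Apply Lemma~\ref{lem:schur} with $A=(F_Hz_jF_H)^2/\tau^2$, and set $W_j=C_{L_j}e$. The columns of $W_j$ lie in $L_j$, and $\|W_j\|_\op\le1$.

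Let $e'$ be the projection onto $H\ominus H_2$. Then $e+e'$ is a projection of rank at most $N(\tau)$. Use the first bound of Lemma~\ref{lem:schur} for $L_j\subset H_2$ and the second for $H_2\subset H$. This gives
\begin{align}
\Gamma:=\sum_j\bigl(\|W_j-e\|_F^2+\tau^{-2}\|F_Hz_jW_j\|_F^2\bigr)
&\le\tr((e+e')S)+\sum_j\tr B_j\nonumber\\
&\le tN(\tau)+\tr(S-tI)_++r\sqrt a\tr\Pi.\label{eq:Gamma}
\end{align}

\emph{Step 2: the left test matrices.} Let $y$ be a column of $u_jW_j$. Then $\Pi y$ lies in the range of $\Pi-B_j$. The operator $\Pi(I-P_j)\Pi$ preserves this range and is at least $1-\eta\ge1/2$ on it. So the range contains a vector $v$ with $\Pi(I-P_j)v=\Pi y$ and $\|v\|_2\le2\|\Pi y\|_2$. The vector $x:=y-(I-P_j)v$ satisfies
\[
\Pi x=0,\qquad R_jx=R_jy,\qquad x=(I-\Pi)y+(I-\Pi)P_jv.
\]
Moreover, $\|P_jv\|_2^2\le\eta\|v\|_2^2\le4\eta\|\Pi y\|_2^2$.

Let $V_j$ be the matrix with these columns $x$. Its columns lie in $H_1$. Since $\sum_j\|\Pi u_j\|_F^2\le r\tr\Pi$, we have
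\[
R_jV_j=R_ju_jW_j,\qquad V_j=(I-\Pi)u_jW_j+\Theta_j,\qquad\sum_j\|\Theta_j\|_F^2\le4\eta r\tr\Pi.
\]
From $V_j-u_je=u_j(W_j-e)-\Pi u_jW_j+\Theta_j$ we obtain
\[
\sum_j\|V_j-u_je\|_F^2\le\Gamma':=3\Gamma+4r\tr\Pi,\qquad\Bigl(\sum_j\|V_j\|_F^2\Bigr)^{1/2}\le\sqrt{r\ell}+\sqrt{\Gamma'}.
\]

\emph{Step 3: the pairing.} Since $V_j=F_HV_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:up}
\sum_j\ip{V_j}{z_jW_j}\le\tau\sqrt{\Gamma'}\bigl(\sqrt{r\ell}+\sqrt{\Gamma'}\bigr).
\end{equation}
We bound the same sum from below, treating the three parts of $z_j=R_j+Tu_j+u_jT$ in turn.

First, $\ip{V_j}{R_jW_j}=\ip{W_j}{|R_j|W_j}\ge0$ by \eqref{eq:huber}.

Second, let $\Pi_\infty$ be the spectral projection of $T$ for $(a\tau,\infty)$, and put $T_a=T(I-\Pi_\infty)$. Then $0\preceq T_a\preceq a\tau I$ and $TV_j=T_aV_j$. Also, $\Pi_0:=\Pi-\Pi_\infty$ is a projection of rank at most $h$, and $T_a\Pi=T_a\Pi_0$. With $O_j:=\Pi_0u_jW_j-\Theta_j$,
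\[
\ip{V_j}{Tu_jW_j}=\ip{V_j}{T_a(V_j+O_j)}\ge-\tfrac14\ip{O_j}{T_aO_j}\ge-\tfrac{a\tau}2\bigl(\|\Pi_0u_j\|_F^2+\|\Theta_j\|_F^2\bigr).
\]
The sum over $j$ is at least $-\tau r(ah/2+2\sqrt a\tr\Pi)$.

Third, write
\[
\ip{V_j}{u_jTW_j}=\ip{u_je}{u_jTe}+\ip{V_j-u_je}{u_jTe}+\ip{V_j}{u_jT(W_j-e)}.
\]
By \eqref{eq:huber}, the first terms sum to $r\tr(eT)\ge r\tau\ell$. The columns of $e$ and $W_j-e$ lie in $H_2$, where $T$ has norm at most $2\tau$. So the other two sums are at most $2\tau\sqrt{r\ell\Gamma'}$ and $2\tau\sqrt{\Gamma'}(\sqrt{r\ell}+\sqrt{\Gamma'})$ in absolute value.

Comparing with \eqref{eq:up}, we find
\[
r\ell\le5\sqrt{r\ell\Gamma'}+3\Gamma'+r(ah/2+2\sqrt a\tr\Pi).
\]
Now use $5\sqrt{r\ell\Gamma'}\le r\ell/2+12.5\Gamma'$, then \eqref{eq:Gamma} and $t\le r/1000$:
\[
\ell\le\frac{31\Gamma'}r+ah+4\sqrt a\tr\Pi\le0.1N(\tau)+\frac{93}r\tr(S-tI)_++100\sqrt a\tr\Pi+ah.
\]
Insert \eqref{eq:dims}, note that $100\sqrt a=0.1a$, and take the infimum over $H$. This proves \eqref{eq:rec}.

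\emph{Step 4: integration.} Let $\Phi(\tau)=\int_\tau^\infty N=\tr(T-\tau I)_+$. Integrating \eqref{eq:rec} gives
\[
\Phi(\tau)\le\tfrac12\Phi(2\tau)+0.1\Phi(\tau)+0.1\Phi(a\tau)+C\int_\tau^\infty\Lambda_t\le0.7\Phi(\tau)+C\int_\tau^\infty\Lambda_t.
\]
Therefore $\|T\|_{(\nu)}\le\nu\tau+\Phi(\tau)\le\nu\tau+C\int_\tau^\infty\Lambda_t$ for all $\tau\ge0$. Choose $\tau=\sup\{s>0:\Lambda_t(s)\ge\nu\}$, or $\tau=0$ if this set is empty. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:cost} }
\emph{Step 1: part (a).} Fix a component. Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $\alpha$, and let $H_i$ be spanned by the eigenvectors with indices $i,\dots,d$. Define
\[
\zeta_i(\tau)=\frac1r\tr\bigl(S(H_i,\tau)-t_0I\bigr)_+,\qquad\lambda_i=\int_0^\infty\min\{1,\zeta_i(\tau)/i\}\,d\tau.
\]
We claim that $\min\{\nu,\Lambda_{t_0}\}\le2\sum_{i\le\nu}\min\{1,\zeta_i/i\}$ at every $\tau$. This is clear if $\zeta_i\ge i$ for all $i\le\nu$. Otherwise, take the first $i$ with $\zeta_i<i$. Then $\Lambda_{t_0}\le i-1+\zeta_i\le2(i-1)+\zeta_i/i$, which proves the claim. Integrating it gives the inequality in (a).

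Let $\bar\alpha_i$ be as in \eqref{eq:bar}, and put $\beta=2\bar\alpha_i/\sqrt k$. Lemmas~\ref{lem:chernoff} and~\ref{lem:var} give $\E\zeta_i(\tau)/i\le(\beta/\tau)^{2k}$. By Minkowski's inequality and $2k/q\ge2$,
\[
\|\lambda_i\|_{L_q}\le\int_0^\infty\min\{1,(\beta/\tau)^{2k/q}\}\,d\tau\le2\beta=4\bar\alpha_i/\sqrt k.
\]
Lemma~\ref{lem:hardy} now bounds $\E\varphi(\lambda)$. Proposition~\ref{prop:det} and (F1) give $\|T\|\le C\varphi(\lambda)$.

\emph{Step 2: a Rademacher bound.} We show that every fixed trimming with $T\succeq0$ satisfies
\begin{equation}\label{eq:rad}
\E\Bigl\|\sum_j\xi_jY_j\Bigr\|\le CM\sqrt{kr}\,\|T\|.
\end{equation}
The noncommutative Khintchine inequality \cite{Buc} states that $\E\tr(\sum_j\xi_jy_j)^{2k}\le(2k)^k\tr(\sum_jy_j^2)^k$ for fixed symmetric matrices $y_j$.

Put $x=\sum_j\xi_jY_j$. In one component, let $F_i$ be the projection onto the eigenvectors of $T$ with indices $i,\dots,d$. The matrix $x-F_ixF_i$ has rank at most $2(i-1)$, so
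\[
s_{3i-2}(x)\le s_i(F_ixF_i)\le i^{-1/(2k)}\|F_ixF_i\|_{S_{2k}},
\]
where $s_l=0$ for $l>d$. The Khintchine inequality and Lemma~\ref{lem:var} give $\|s_{3i-2}(x)\|_{L_q}\le\sqrt{8kr}\,\bar T_i$. Splitting the indices by their residue modulo 3 gives $\|x\|\le3\varphi((s_{3i-2}(x))_i)$. Now \eqref{eq:rad} follows from Lemma~\ref{lem:hardy}.

\emph{Step 3: a fixed functional.} Fix $f\in\BB$. Let $P_j$ be arbitrary random projections with $\sum_jP_j\preceq rI$, which may depend on the $Z_j$. We show that
\begin{equation}\label{eq:fixed}
\E\sum_{j\le K}|f(P_jZ_j)|\le2\sqrt r\,\|\alpha\|.
\end{equation}
Write $f=f_1f_2$ with $f_1f_1^\top=|f^\top|$ and $f_2^\top f_2=|f|$. Then
\[
|f(P_j\alpha U_j)|\le\|f_2P_j\alpha^{1/2}\|_F\,\|\alpha^{1/2}U_jf_1\|_F.
\]
By (F2) and (F3), the squares of the first factors sum to $\tr(|f|\sum_jP_j\alpha P_j)\le r\|\alpha\|$. The expected squares of the second factors sum to $\tr(|f^\top|\sum_j\E U_j\alpha U_j)\le\|\alpha\|$.

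Next, write $\alpha f=h_1h_2$ with $\|h_1\|_F^2=\|h_2\|_F^2=\|\alpha f\|_{S_1}\le\|\alpha\|$. Then $|f(P_jU_j\alpha)|\le\|h_2P_j\|_F\|U_jh_1\|_F$, and the two sums of squares obey the same bounds. The Cauchy--Schwarz inequality gives \eqref{eq:fixed}.

\emph{Step 4: part (b).} The $Y_j$ are dependent, so we symmetrize through a joint trimming. Take $2K$ independent copies $Z_j^+,Z_j^-$. Fix a Huber trimming of all of them, with threshold $\widetilde T$ and trimmed parts $Y_j^\pm$. For independent signs $\xi_j$, put
\[
Z_j=Z_j^{\xi_j},\qquad Z_j'=Z_j^{-\xi_j},\qquad\widetilde Y_j=Y_j^{\xi_j},\qquad\widetilde Y_j'=Y_j^{-\xi_j}.
\]
Then $(Z_j)$ and $(Z_j')$ are independent i.i.d.\ samples. Let $T$ and $Y_j$ come from the Huber trimming of $(Z_j)$ alone, and let $\widehat f$ attain the supremum in (b). Note that $\widehat f$ is independent of $(Z_j')$.

Lemma~\ref{lem:compare} with $\Delta=0$ gives
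\[
\sum_j|\widehat f(Y_j-\widetilde Y_j)|\le6r(\|T\|+\|\widetilde T\|).
\]
Next,
\[
\sum_j\bigl[\psi(\widehat f(\widetilde Y_j))-\psi(\widehat f(\widetilde Y_j'))\bigr]\le\sup_{f\in\BB}\sum_j\xi_j\bigl[\psi(f(Y_j^+))-\psi(f(Y_j^-))\bigr].
\]
By the contraction principle \cite[Theorem 4.12]{LT} and \eqref{eq:rad}, the expectation of the right side over the signs is at most $CM\sqrt{kr}\|\widetilde T\|$.

Finally, let $P_j'$ be the projection attached to $Z_j'$ in the joint trimming. Then $Z_j'-\widetilde Y_j'=P_j'Z_j'-P_j'\widetilde Y_j'$. The termwise bounds in the proof of Lemma~\ref{lem:compare} give $\sum_j|\widehat f(P_j'\widetilde Y_j')|\le2r\|\widetilde T\|$. Applying \eqref{eq:fixed} conditionally on $\widehat f$, we get
\[
\E\sum_j\psi(\widehat f(\widetilde Y_j'))\le K\sup_{f\in\BB}\E\psi(f(Z_1))+2\sqrt r\|\alpha\|+2r\E\|\widetilde T\|.
\]
Add the three estimates. By part (a), $\E\|T\|$ and $\E\|\widetilde T\|$ are at most $CM\|\alpha\|/\sqrt k$. Since $r=42000k$ and $M\ge1$, part (b) follows. \qed

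\medskip\noindent\textbf{Proof of Lemma~\ref{lem:factor} }
Write $X-\mu=\sum_i\zeta_ix_i$, where the $x_i$ are fixed symmetric matrices and the $\zeta_i$ are centered and orthonormal. Then $G=\sum_i\gamma_ix_i$ with independent standard Gaussians $\gamma_i$. Maximize $\sum_i\tr(v_ix_i)$ over symmetric $v_i\in\MM$ with $\sum_iv_i^2\preceq I$. The Lagrange multiplier $\alpha_0\succeq0$ satisfies
\[
x_i=\alpha_0v_i+v_i\alpha_0,\qquad\Bigl(\sum_iv_i^2\Bigr)\alpha_0=\alpha_0.
\]
Thus $U=\sum_i\zeta_iv_i$ gives the factorization.

For $f\in\BB$, we have $f(X-\mu)=\tr(hU)$ with $h=f\alpha_0+\alpha_0f$, and $\|h\|_{S_1}\le2\|\alpha_0\|$ by (F3). For unit vectors $x,y$, the variable $y^\top Ux$ has $L_2$ norm at most one. The singular value decomposition of $h$ then gives $\sigma\le2\|\alpha_0\|$.

For the upper bounds, fix a component. Let $e$ be the projection onto $\nu$ top eigenvectors of $\alpha_0$. Put $b=\tr(e\alpha_0)=\|\alpha_0\|_{(\nu)}$ and $V=\sum_i\gamma_iv_i$. Then
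\begin{equation}\label{eq:pair}
\E\tr(eVG)=\E\tr(eV\alpha_0V)+\E\tr(eV^2\alpha_0)\ge b.
\end{equation}
The left side is $\sum_i\tr(ev_ix_ie)$. The block row $(ev_i)_i$ is a contraction. The block column $(x_ie)_i$ has $S_1$ norm $\|(\sum_ix_i^2)^{1/2}e\|_{S_1}$. Hence $b\le\|(\sum_ix_i^2)^{1/2}\|_{(\nu)}$, and (F1) gives the second upper bound.

By Wick's formula, $\E V^4$ is a sum of three terms. Each has operator norm at most one by the Cauchy--Schwarz inequality, so $\E V^4\preceq3I$. Let $V'=V1_{\{|V|>8\}}$. Then $\E V'^2\preceq\frac3{64}I$, and by (F2),
\[
|\E\tr(eV'G)|\le\bigl(\E\tr(eV'\alpha_0V')\,\E\tr(eV\alpha_0V)\bigr)^{1/2}+\E\tr(V'^2\alpha_0e)\le\Bigl(\frac{\sqrt3}8+\frac3{64}\Bigr)b.
\]
Also, $\tr(e(V-V')G)\le8\|G\|_{(\nu)}$. Together with \eqref{eq:pair}, this gives $b\le11\,\E\|G\|_{(\nu)}$. By (F1) and Jensen's inequality, $\|\alpha_0\|\le11\varphi(\E s(G))\le11\,\E\|G\|$. \qed

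\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sdp} }
Put $z_j=X_j-\mu$ and $\Delta=\widetilde\mu-\mu$. The optimality conditions of Algorithm 1 give a Huber trimming of $(z_j-\Delta)$ with threshold $T'$. The constraint $\sum_ju_j=0$ gives $\sum_jY_j'=0$. Comparing it with a Huber trimming of $(z_j)$, Lemma~\ref{lem:compare} yields
\begin{equation}\label{eq:sdp}
n\|\Delta\|\le\Bigl\|\sum_jY_j\Bigr\|+3r\|\Delta\|+6r\|T\|+6r\|T'\|.
\end{equation}
Apply Proposition~\ref{prop:cost} with $K=n$, $\alpha=\sqrt{2n}\,\alpha_0$ and $\psi(x)=x$. It shows that $\|T\|\le C\varphi(\lambda)$, and that both $r\E\varphi(\lambda)$ and $\E\|\sum_jY_j\|$ are at most $CM^2\sqrt{kn}\|\alpha_0\|$.

It remains to bound $T'$. Fix a component, let $\gamma=\sqrt{t_0/(2n)}$, and write $S',\Lambda'$ for the quantities built from $(z_j-\Delta)$. Given $H$ and $\tau$, let $H'$ be the intersection of $H$ with the spectral subspace of $|\Delta|$ for $[0,\gamma\tau]$. The projection $e'$ onto $H\ominus H'$ has rank at most $N_\Delta(\gamma\tau)$, the number of singular values of $\Delta$ above $\gamma\tau$. With $A_j=(F_Hz_jF_H)^2/\tau^2$, we have on $H'$
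\[
g\bigl((F_{H'}(z_j-\Delta)F_{H'})^2/\tau^2\bigr)\preceq g(2F_{H'}A_jF_{H'}+2\gamma^2I)\preceq2g(F_{H'}A_jF_{H'})+2\gamma^2I.
\]
By Lemma~\ref{lem:schur}, every projection $e$ onto a subspace of $H'$ satisfies
\[
\tr\bigl(e(S'(H',\tau)-3t_0I)\bigr)\le2\tr\bigl((e+e')S(H,\tau)\bigr)-2t_0\tr e\le2\tr(S(H,\tau)-t_0I)_++2t_0\tr e'.
\]
Hence $\Lambda'_{3t_0}(\tau)\le2\Lambda_{t_0}(\tau)+2N_\Delta(\gamma\tau)$. Proposition~\ref{prop:det} and (F1) give $\|T'\|\le C\varphi(\lambda)+C\|\Delta\|/\gamma$.

The total coefficient of $\|\Delta\|$ on the right of \eqref{eq:sdp} is thus at most $3r+C\sqrt{rn}$. This is at most $n/2$ when $n\ge Cq$. Rearranging and taking expectations completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower} }
Fix an integer $1\le h\le n$, put $\pi=h/(8n)$, and let $b_1,\dots,b_n$ be independent Bernoulli$(\pi)$ variables. By Markov's inequality, $\sum_ib_i<h$ with probability at least $7/8$. In each part we choose a distribution at random, with two properties:
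\begin{itemize}
\item it always satisfies $\E\|G\|\le2\sqrt\pi$;
\item every estimator has error below $\pi/4$ with probability less than $3/4$.
\end{itemize}
These imply $\kappa_n\ge\sqrt{\pi n}/8\ge c\sqrt h$.

\emph{Part (a).} Let $Q\ge\max\{2h,8\}$ be prime. Index $Q^h$ coordinates by the polynomials of degree less than $h$ over $\mathbb F_Q$. Draw one such polynomial $V$ uniformly. For independent uniform points $a_i\in\mathbb F_Q$, set
\[
X_i=b_i\bigl(1_{\{V'(a_i)=V(a_i)\}}\bigr)_{V'}.
\]
Coordinate $V$ has mean $\pi$ and variance at most $\pi$. Every other coordinate has mean and variance at most $\pi h/Q$. So different choices of $V$ give means at least $\pi/2$ apart.

Condition on the $a_i$, the $b_i$ and the data. If $\sum_ib_i<h$, then $V$ is still uniform over at least $Q$ polynomials. The error is therefore below $\pi/4$ with probability at most $1/8+1/Q\le1/4$. Moreover,
\[
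\E\|G\|_p\le\sqrt\pi\bigl(1+\sqrt{ph}\,Q^{h/p-1/2}\bigr),\qquad\E\|G\|_\infty\le\sqrt\pi\Bigl(1+\sqrt{2(h/Q)\log(2Q^h)}\Bigr).
\]
For $\ell_p$, take $h=\lfloor p/3\rfloor$ and $Q$ large. For $\ell_\infty^d$, take $Q\in[Ch^3,2Ch^3]$ and $h$ of order $\log d/\log\log d$, with $Q^h\le d$. The argument uses only the separation of the means and the bound on $\E\|G\|$. It therefore applies in any space containing a $2$-isomorphic copy, at the cost of a factor 2.

\emph{Part (b).} Choose $Q=2^v\ge4h$ and a large integer $s$. Index the coordinates by $\mathbb F_2^s$, and write $[x,y]=2^{-s}\sum_ax_a\overline{y_a}$. Let $\mathcal V$ be the polynomials on $\mathbb F_2^s$ of degree at most $hv+1$, and put $\chi_V=(-1)^V$. On complex vectors, define
\[
\|x\|_{E_0}=\max_{V\in\mathcal V}|[x,\chi_V]|,\qquad\|x\|_{E_1}=[x,x]^{1/2}.
\]
Let $E$ consist of the real vectors in the complex interpolation space $[E_0,E_1]_\vartheta$, with $\vartheta=2/q<1$. By the basic properties of complex interpolation \cite[Chapters 4--5]{BL},
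\[
\|x\|_{E_0}\le\|x\|\le\|x\|_{E_0}^{1-\vartheta}\|x\|_{E_1}^\vartheta.
\]
The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most 1 on $\ell_\infty^2(E_0)$ and norm $2^{-1/2}$ on $\ell_2^2(E_1)$. So it has norm at most $2^{-1/q}$ on $\ell_q^2(E)$, which is equivalent to Clarkson's inequality.

Draw $V\in\mathcal V$ uniformly. Independently for each $i$, let $A_i$ be the common zero set of $v$ independent uniform affine functions. Put $X_i=b_iQ1_{A_i}\chi_V$. The events $\{a\in A_i\}$ are pairwise independent and have probability $1/Q$. Hence the mean is $\pi\chi_V$, and
\[
G=\sqrt{\pi(1-\pi)}\,\gamma\chi_V+\sqrt{\pi(Q-1)}\,G_0,
\]
where $\gamma\in\R$ and $G_0\in\R^{2^s}$ are independent standard Gaussians. We have $\|\chi_V\|=1$, $\E\|G_0\|_{E_1}\le1$ and $\E\|G_0\|_{E_0}\le(2^{1-s}\log(2|\mathcal V|))^{1/2}$. Since $\log|\mathcal V|\le(s+1)^{hv+1}$, H\"older's inequality shows that $\E\|G_0\|\to0$ as $s\to\infty$. So $\E\|G\|\le2\sqrt\pi$ for large $s$.

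Let $\Psi=\prod_{i:b_i=1}(1-1_{A_i})$. By Markov's inequality, with probability at least $3/4$ we have both $\sum_ib_i<h$ and $[\Psi,1]\ge3/4$. Fix such $b_i$ and $A_i$. Then $\Psi$ has degree at most $hv$ over $\mathbb F_2$. For a uniform affine function $L$, the polynomial $V+\Psi L$ has the same law as $V$ and produces the same data.

Suppose that an estimate is at distance less than $\pi/4$ from the means for both $L$ and $L'$. Then $[\chi_{V+\Psi L},\chi_{V+\Psi L'}]>1/2$, and so $[\Psi,(-1)^{L+L'}]>1/4$. By Parseval's identity, this holds for at most 16 values of $L'$ for each $L$. The success probability is therefore at most $1/4+16/2^{s+1}<3/4$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:char} }
To deduce (ii) from (i), take $\delta=1/4$ and use $\sigma\le2\E\|G\|$.

Suppose that (iii) fails. By the Maurey--Pisier theorem \cite{MP}, a Banach space without finite cotype contains $(1+\eta)$-isomorphic copies of every $\ell_\infty^l$, for all $\eta>0$. After a small perturbation, each copy lies in some $E_d$. Theorem~\ref{thm:lower}(a) then shows that (ii) fails.

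Suppose that (iii) holds. In the matrix case, the diagonal subspace also has finite cotype. A Banach lattice of finite cotype is $q$-concave for some $q<\infty$ \cite[Section 1.f]{LTz}. So the gauges of all the $E_d$ satisfy A.2 with the same $q$ and $M$, and Theorem~\ref{thm:main} gives (i). \qed

\begin{lemma}[Restriction to a Subspace]\label{lem:schur}
Let $A\succeq0$ act on a Euclidean space $H$. For a subspace $L$, let $C_L$ be the inverse of $F_L(I+A)F_L$ on $L$, extended by zero. Then $0\preceq C_L\preceq I$, and $I-C_L=g(F_LAF_L)$ on $L$. For $v\in H$ and $w=C_Lv$,
\[
\|v-w\|_2^2+\ip w{Aw}=\ip v{(I-C_L)v}.
\]
Let $L'\subset L$, let $e'$ project onto $L\ominus L'$, and let $e$ project onto a subspace of $L'$. Then $C_L\succeq C_{L'}$, and
\[
\tr(C_L-C_{L'})\le\tr e',\qquad\tr(e(I-C_{L'}))\le\tr((e+e')(I-C_L)).
\]
\end{lemma}
\begin{proof}
The first statements follow from the definition and from $C_L(I+A)C_L=C_L$. The block inversion formula gives
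\[
C_L-C_{L'}=C_Le'(e'C_Le')^{-1}e'C_L\succeq0,
\]
with the inverse taken on the range of $e'$. Since $C_L^2\preceq C_L$, this matrix has trace at most $\tr e'$. Its compression to the range of $e'$ is $e'C_Le'$. Therefore $\tr(e(C_L-C_{L'}))\le\tr e'-\tr(e'C_L)$, which is the last bound.
\end{proof}

\begin{lemma}[Dimension-free Overlap Bound]\label{lem:chernoff}
Let $A_j\succeq0$ be independent random matrices, and let $A=\sum_j\E A_j$. Then
\[
\E\tr\Bigl(\sum_jg(A_j)-14kI\Bigr)_+\le2k\tr\bigl((A/k)^k\bigr).
\]
\end{lemma}
\begin{proof}
Let $e_0$ be the spectral projection of $A/k$ for $(1,\infty)$. For $l\ge1$, let $e_l$ be its spectral projection for $(4^{-l},4^{1-l}]$. Almost surely, $A_j$ vanishes on $\ker A$. By the Cauchy--Schwarz inequality, $A_j\preceq\sum_{l\ge0}2^{l+1}e_lA_je_l$. Operator monotonicity then gives
\[
\sum_jg(A_j)\preceq\bigoplus_lS_l,\qquad S_l:=\sum_jg(2^{l+1}e_lA_je_l).
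\]
For $l=0$, we have $\E\tr S_0\le2\tr(Ae_0)\le2k\tr((A/k)^ke_0)$.

For $l\ge1$, we have $\E S_l\preceq8k2^{-l}e_l$. We use the matrix Chernoff bound \cite{Tro}: if $S$ is a sum of independent $d\times d$ matrices between $0$ and $I$, and $\E S\preceq bI$, then $\E\tr\mathrm e^{\vartheta S}\le d\exp((\mathrm e^\vartheta-1)b)$ for $\vartheta>0$. Take $\mathrm e^\vartheta=2^l$ and use $x_+\le2^{lx}$. This gives
\[
\E\tr(S_l-14ke_l)_+\le\mathrm e^{8k}2^{-14kl}\tr e_l\le4^{-kl}\tr e_l\le\tr((A/k)^ke_l).
\]
Summing over $l$ proves the lemma.
\end{proof}

\begin{lemma}[Variance after Compression]\label{lem:var}
Let $a\succeq0$ have eigenvalues $a_1\ge\dots\ge a_d$, and let $F$ project onto the eigenvectors with indices $i,\dots,d$. Let $y_j=av_j+v_ja$, where the $v_j$ are symmetric and $\sum_j\E v_j^2\preceq bI$. Then
\[
\tr\Bigl(\sum_j\E(Fy_jF)^2\Bigr)^k\le(4b)^k\sum_{l\ge i}a_l^{2k}.
\]
\end{lemma}
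\begin{proof}
Put $a'=aF$. Apply $(x+x^\top)^2\preceq2(xx^\top+x^\top x)$ with $x=a'v_jF$. This gives $(Fy_jF)^2\preceq2a'v_j^2a'+2Fv_ja'^2v_jF$. By (F2), the expected sum has $S_k$ norm at most $4b\|a'^2\|_{S_k}$.
\end{proof}

For $a\succeq0$ in $\MM$, with eigenvalues $a_1\ge a_2\ge\dots$ in a given component, define
\begin{equation}\label{eq:bar}
\bar a_i:=\Bigl(\frac1i\sum_{l\ge i}a_l^{2k}\Bigr)^{1/(2k)}.
\end{equation}

\begin{lemma}[From Moments to the Norm]\label{lem:hardy}
Assume A.2. If a random $y\in\R^D$ satisfies $\|y_i\|_{L_q}\le\bar a_i$ in every component, then $\E\varphi(y)\le6M\|a\|$.
\end{lemma}
\begin{proof}
Fix a component and put $x_l=a_l^q$, extended by zeros. Grouping the indices dyadically and using $2k/q\ge2$, we get $\bar a_i^q\le\sum_{s\ge0}2^{s/2}x_{2^si}$.

For $s\ge1$, the number $x_{2^si}$ is at most the average of $x_l$ over $2^si-2^{s-1}<l\le2^si$. For different $i$ these intervals are disjoint, and all their elements are at least $i$. Hence, for all $\nu$,
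\[
\sum_{i\ge\nu}\bar a_i^q\le\Bigl(1+2\sum_{s\ge1}2^{-s/2}\Bigr)\sum_{i\ge\nu}a_i^q\le6\sum_{i\ge\nu}a_i^q.
\]
Both sequences are nonincreasing. Increase the first entry of $(\bar a_i^q)$ until its total equals that of $(6a_i^q)$. The resulting sequence majorizes $(6a_i^q)$. So there is a random permutation $\varsigma$ of the component with $\E\bar a_{\varsigma(i)}^q\le6a_i^q$ for all $i$; see \cite[Chapter II]{Bha}.

Choose these permutations independently of $y$. Then $\varphi(y)=\varphi(y\circ\varsigma)$ and $\|y_{\varsigma(i)}\|_{L_q}\le6a_i$. The lemma follows from A.2.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACHLZ} I. Aden-Ali, Y. Cherapanamjeri, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.
\bibitem{BGHMRS} B. Barak, P. Gopalan, J. H{\aa}stad, R. Meka, P. Raghavendra and D. Steurer (2015). Making the long code shorter. \emph{SIAM J. Comput.} 44.
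\bibitem{BMa} D. Bartl and S. Mendelson (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
\bibitem{BMb} D. Bartl and S. Mendelson (2025). Do we really need the Rademacher complexities? arXiv:2502.15118.
\bibitem{BL} J. Bergh and J. L\"ofstr\"om (1976). \emph{Interpolation Spaces}. Springer.
\bibitem{Bha} R. Bhatia (1997). \emph{Matrix Analysis}. Springer.
\bibitem{Buc} A. Buchholz (2005). Optimal constants in Khintchine type inequalities for fermions, Rademachers and $q$-Gaussian operators. \emph{Bull. Pol. Acad. Sci. Math.} 53.
\bibitem{Cad} L. Cadilhac (2019). Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces. \emph{Adv. Math.} 352.
\bibitem{CG} O. Catoni and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\bibitem{DL} J. Depersin and G. Lecu\'e (2022). Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. \emph{Probab. Theory Related Fields} 183.
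\bibitem{DKRZ} R. M. Dudley, S. R. Kulkarni, T. Richardson and O. Zeitouni (1994). A metric entropy bound is not sufficient for learnability. \emph{IEEE Trans. Inform. Theory} 40.
\bibitem{HM} U. Haagerup and M. Musat (2007). On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.} 250.
\bibitem{Hub} P. J. Huber (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.
\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LTz} J. Lindenstrauss and L. Tzafriri (1979). \emph{Classical Banach Spaces II}. Springer.
\bibitem{LMa} G. Lugosi and S. Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47.
\bibitem{LMb} G. Lugosi and S. Mendelson (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175.
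\bibitem{LPP} F. Lust-Piquard and G. Pisier (1991). Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29.
\bibitem{MP} B. Maurey and G. Pisier (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58.
\bibitem{Mina} S. Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46.
\bibitem{Minb} S. Minsker (2018). Uniform bounds for robust mean estimators. arXiv:1812.03523.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem{OR} R. I. Oliveira and L. Resende (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.
\bibitem{SCV} J. Steinhardt, M. Charikar and G. Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}.
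\bibitem{Tro} J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\end{thebibliography}
\end{document}
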